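# Re-Randomizing Databases Against Quantum Viruses

Claude

*Autonomous unpublished manuscript*

## Abstract

The re-randomizing database of Valiant and Valiant stores a bit as the XOR of $k$ secret positions of an $n$-bit string, and redraws the string whenever $r$ bits have left the machine. We ask how long such a database survives when what leaves the machine is $r$ *qubits*. For fixed $k$, and up to polylogarithmic factors, the number of re-randomizations it survives falls from $(n/r)^k$ to
$$(n/r)^{\lceil k/2\rceil}.$$
We prove both the attack and the matching security guarantee. For even $k$ the guarantee also holds under arbitrary quantum interaction between the virus and its owner.

The attack applies to every database whose users read $k$ bits. It can be defeated if users read $k$ short *words*. We give an explicit database with $N$ possible keys that survives $\min\{(n/r)^k,\sqrt{N/r}\}$ re-randomizations against every quantum virus, and show that no database does better, again up to polylogarithmic factors.

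The main tool is a level-$k$ inequality for fidelity. Encode a uniformly random $n$-bit string in $r\ge k$ qubits, and condition on the parity of a random set of $k$ positions. On average, the conditioned and unconditioned states have fidelity at least $1-4(48r/n)^{\lceil k/2\rceil}$.

## 1 Introduction

One reason to want information theoretic security is that it should outlast changes in technology. The database of Valiant and Valiant [VV16] makes no assumption about the adversary's computing power. It assumes a limit on how much information a virus can extract from the machine in one *epoch*, the period between two re-randomizations. That limit is counted in bits. Since $r$ qubits carry no more than $r$ bits of information, one might expect that counting it in qubits changes nothing. We show that it roughly halves the effective number of secret positions.

**Definition 1.** Suppose Alice stores independent uniform bits $b_1,b_2,\ldots$ in successive epochs. The *lifetime* of a database against a class of adversaries is the least $t$ for which some adversary in the class, told $b_1,\ldots,b_{t-1}$ in advance, guesses $b_t$ with probability at least $3/4$.

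Two exponents appear in [VV16]. An adversary who only reads positions gains at most $(r/n)^k$ per epoch, while the bound for a general virus scales as $(r/n)^{k/2}$. Classically, the first exponent governs the lifetime. We find that for even $k$, quantum viruses attain the second.

The table gives the lifetime of the XOR database for fixed $k$ and $C_k\log^2 n\le r\le n$, up to polylogarithmic factors.

| Adversary | Lifetime |
|---|---|
| Classical (baseline) | $(n/r)^k$ |
| One quantum message per epoch | $(n/r)^{\lceil k/2\rceil}$ |
| Quantum interaction, $k$ even or $k=1$ | $(n/r)^{k/2}$ |
| Quantum interaction, any $k$, polylogarithmic $r$ | $n^{k/2}$ |

The reason for the halving is simple. A virus that copies a random set of positions needs the set to contain all of Alice's positions. A quantum virus sends the parities of all small sets in superposition, and needs a set to contain only half of them. Interference with a set containing the other half then reveals the XOR. The measurement that does this depends on Alice's key, but the message does not, so the adversary can store the messages and test every key against them.

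As in [VV16], the guarantees concern the time between accesses. The virus reads the whole string, but it does not see Alice's requests or the re-randomization itself. Our attacks need long-lived quantum memory, and we make no claim about their running time.

## 2 Related Work

Learning from examples that must be compressed or forgotten has been studied extensively in the classical setting [Sha14, SVW16, KRT17, DS18]. We include the classical exponent $k$ only for comparison, and claim no novelty for it. For dense parities, Hamoudi, Magniez, Vidick and Wu [HMVW] recently showed that the quadratic memory lower bound survives quantum memory. Our adversary has unlimited memory and is restricted only in communication.

Quantum leakage about a single random string is the subject of work on the bounded storage model and on entropy sampling [KT08, KR11, DFW15]. The closest security result is due to Ben-Aroya, Regev and de Wolf [BRW08], who showed that $r$ qubits predict a random $k$-bit parity with bias $O(r/n)^{k/2}$. With a hybrid argument this gives lifetime $\Omega(n/r)^{k/2}$ against one message per epoch. Our Theorem 2(b) is a modest extension of that bound. The bias bound is already attained by classical messages, so it does not distinguish bits from qubits, and it cannot yield the exponent $\lceil k/2\rceil$ for odd $k$. For that we bound fidelity instead.

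The measurement in our attack comes from Bennett, Mor and Smolin [BMS96]. They showed that a joint measurement of nearly parallel qubits learns their parity quadratically better than separate measurements, and their formulas already distinguish odd from even lengths. The case $k=2$ is the hidden matching measurement [BJK04], and Buzet and Chailloux [BC25] study unambiguous parity measurements on symmetric pure states. We combine this measurement with the threshold search of Bădescu and O'Donnell [BO21]. Our main inequality shows that no encoding achieves a better exponent.

Rashtchian and Raynaud [RR19] found the same distinction between odd and even $k$ when counting pairs at distance at most $k$ in a subset of the hypercube. Applied to uniform superpositions over a subset, Proposition 1 recovers their exponents, though not their logarithmic savings. Their proof uses combinatorial compression. Ours is spectral. It borrows the idea of comparing low-dimensional states with low-degree ones from [LRS15], and is in the spirit of the energy localization bounds of [AKL16].

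Our last attack accumulates small rotations, as in interaction-free measurement [KWH+95] and the coin-testing automaton of Aaronson and Drucker [AD11]. It obtains a Grover-type speedup from fresh random samples because the true key never errs. For bandit oracles with fresh randomness and means bounded away from $0$ and $1$, there is no such speedup [BKS23].

## 3 Quantum Viruses in Re-Randomizing Databases

Bits take the values $\pm1$, and $\chi_T(x)=\prod_{i\in T}x_i$. Logarithms are binary, quantum systems are finite-dimensional, and throughout
$$h=\lceil k/2\rceil .$$

A *database with $k$ probes and $N\ge2$ keys* has $n$ cells over a finite alphabet $\Sigma$. Each key $K$ has a decoder $f_K:\Sigma^n\to\{\pm1\}$ that depends on at most $k$ cells. For each bit $b$ it also has a distribution $\mu_{K,b}$ supported on $\{x:f_K(x)=b\}$. Alice's key is uniformly random, and in epoch $\tau$ the database holds a fresh sample from $\mu_{K,b_\tau}$.

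In the *XOR database* of [VV16], the cells are bits and the keys are the $k$-subsets $S\subseteq[n]$. The decoder is $\chi_S$, and $\mu_{S,b}$ is uniform subject to $\chi_S(x)=b$.

The adversary has unlimited quantum memory and computing power. We consider two ways for him to communicate with the virus.

- A **one-way** adversary begins each epoch by operating on his memory to produce a classical description $u$ of a virus. He then receives an $r$-qubit state $\rho^u_x$, where $x$ is the current string. He is **classical** if all these states are diagonal, which is the model of [VV16].
- A **two-way** adversary runs an arbitrary quantum protocol with the virus in each epoch. The virus's messages have lengths fixed in advance and total at most $r$ qubits. Its workspace is erased at the end of the epoch.

The second model includes a virus that preserves $r$ qubits across a re-randomization, since it can send them out and have them returned.

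The *simulated view* is the adversary's final state when every string is uniform on $\Sigma^n$. His *advantage* is the trace distance between his real and simulated views, averaged over the key and maximized over fixed sequences $b_1,\ldots,b_t$. If every adversary in a class has advantage at most $\delta$, then none guesses the key with probability above $1/N+\delta$. Likewise, none guesses a fresh bit $b_t$ with probability above $1/2+\delta$, even if the key is revealed afterwards.

### 3.1 An Attack on Every Database of Bits

> **The Hamming Ball Virus**
>
> Let $\ell=\lfloor r/\log(n+1)\rfloor$ and $B=\{T\subseteq[n]:|T|\le\ell\}$, so that $|B|\le(n+1)^\ell\le2^r$.
>
> **Leakage:** In each epoch the virus sends $|\psi_x\rangle=|B|^{-1/2}\sum_{T\in B}\chi_T(x)|T\rangle$.
>
> **Search:** The adversary stores the messages, and measures them jointly to find a key $K'$ whose decoder predicts Alice's known bits.
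>
> **Theft:** From then on, the virus sends $f_{K'}(x)$.

**Theorem 1.** *Let $n\ge15$, $r\le n$ and $\ell\ge h$. Every database with one-bit cells, $k$ probes and $N$ keys has lifetime*
$$O\!\left(2^k(en/\ell)^{\lceil k/2\rceil}\log^2N\right)$$
*against one-way adversaries. For the XOR database, the attack recovers Alice's key with probability at least $0.95$.*

### 3.2 Security Guarantees

We first record the classical baseline. It also shows that the adversary needs his quantum memory.

**Observation 1.** *Let $k\le r\le n$. Suppose a one-way adversary measures each message on its own as it arrives and keeps only the outcome, as a classical adversary may. After $t$ epochs, his advantage against the XOR database is at most $5\sqrt{t\,(8r/n)^k}$.*

Our main theorem shows that the exponent in Theorem 1 is correct.

**Theorem 2.** *Let $k\le r\le n$. After $t$ epochs of the XOR database:*

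*(a) a one-way adversary has advantage at most $14\sqrt{t\,(48r/n)^{\lceil k/2\rceil}}$;*

*(b) a two-way adversary has advantage at most $\frac t2\,(16r/n)^{k/2}$.*

Against one-way adversaries, XOR is therefore an optimal decoder on $k$ bits, and keys of size $2j-1$ give the same exponent as keys of size $2j$.

Consider the parameters suggested in [VV16]: $n=10^{12}$, $r=10^8$ and $k=10$. Reading $r$ positions reveals a random key's XOR with probability about $10^{-40}$. The Hamming ball message reveals it, once the key is known, with probability about $\binom{10}{5}(\ell/n)^5\approx 2.5\cdot10^{-26}$. These parameters remain safe, with a much smaller margin.

The two theorems also determine a tradeoff for learning.

**Corollary 1.** *Fix $k$, and let $k\log(n+1)\le r\le n$. Suppose each uniformly random example of an unknown $k$-sparse parity must be compressed to $r$ qubits, by an adaptively chosen map. The learner sees the labels and has unlimited quantum memory. Then $(n/r)^{\lceil k/2\rceil}$ examples are necessary and sufficient, up to polylogarithmic factors.*

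## 4 Extension to Larger Fields

Valiant and Valiant note that their construction works over $\mathbb Z_m$. This alone need not help: for even $m$, the low-order bits form an XOR database. Applying one nonlinear function to the sum does help.

> **The Legendre Database**
>
> Let $k$ divide $n$, and let $N\ge2$ be a multiple of $(n/k)^k$. Fix a prime $q$ with $4N^2n^{2k}\le q\le8N^2n^{2k}$ and a quadratic nonresidue $\nu$ modulo $q$. The cells hold elements of $\mathbb F_q$ and are split into $k$ equal segments.
>
> **Keys:** Each key $K\in\{1,\ldots,N\}$ names a set $S_K$ with one cell in each segment. Every such set is named equally often.
>
> **Access:** Alice reads the cells of $S_K$ and computes the Legendre symbol
> $$f_K(x)=\left(\frac{\big(\sum_{i\in S_K}x_i\big)^2-\nu K^2}{q}\right).$$
>
> **Maintenance:** In each epoch, $x$ is redrawn uniformly subject to $f_K(x)=b$.

The symbol is never zero, because $\nu K^2$ is a nonresidue. Each cell has $O(\log N+k\log n)$ bits.

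**Theorem 3.** *For every $r\ge1$, after $t$ epochs of the Legendre database a two-way adversary has advantage at most*
$$t\left(2\Big(\frac{2kr}{n}\Big)^k+3\sqrt{\frac rN}\right).$$

Take $N=n^k(n/k)^k$, so that a key has about $2k\log n$ bits. The bound becomes $O(t\,(2kr/n)^k)$. For fixed $k$, this is the guarantee that [VV16] gives against an adversary who only reads $r$ cells.

Both terms in Theorem 3 are necessary.

**Theorem 4.** *There is an absolute constant $C$ such that, for every database with $w$-bit cells, $k$ probes and $N$ keys:*

*(a) if $kw\le r\le nw$, the classical lifetime is $O((4kwn/r)^k\log N)$;*

*(b) if $r\ge C\log^2N$, the two-way lifetime is $O(\log^2N+\sqrt{N/r}\,\log^{5/2}N)$.*

**Corollary 2.** *Fix $k$ dividing $n$. Let $N\le n^{O(1)}$ be a multiple of $(n/k)^k$, and let $C\log^2N\le r\le n$. Up to polylogarithmic factors, the best two-way lifetime of a database with $k$ probes, $N$ keys and $O(\log n)$-bit cells is*
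$$\min\{(n/r)^k,\ \sqrt{N/r}\}.$$

Theorem 4 also applies to the XOR database, and supplies the remaining upper bounds in the table. One case is not settled here. For odd $k\ge3$ and polynomially large $r$, we know only that the two-way lifetime of the XOR database lies between $(n/r)^{k/2}$ and $\min\{(n/r)^{(k+1)/2},\sqrt{n^k/r}\}$, up to polylogarithmic factors.

## 5 Proof of Theorem 1

We first show that any one short parity can occasionally be read from $\psi_x$ without error. This gives a test for each key. We then run all the tests on the same stored messages.

**Lemma 1.** *For each $A\subseteq[n]$ with $|A|\le k$, there is a measurement of $\psi_x$ that returns $\chi_A(x)$ with probability $s_A$ and returns $0$ otherwise. The probability $s_A$ does not depend on $x$, and $s_A\ge s:=\frac12(\ell/en)^h$.*

*Proof.* For $A=\emptyset$, return $1$. Otherwise, pair $T$ with $T\triangle A$ whenever both lie in $B$. Measure in the basis consisting of the vectors $(|T\rangle\pm|T\triangle A\rangle)/\sqrt2$ and the unpaired vectors $|T\rangle$. Return the sign in the first case and $0$ in the second. Since $\chi_{T\triangle A}=\chi_T\chi_A$, only the sign $\chi_A(x)$ can occur, and it has probability $s_A=\Pr_{T\in B}[T\triangle A\in B]$.

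Fix a subset of $A$ of size $j=\lceil|A|/2\rceil\le h$. If $T$ contains it, then $|T\triangle A|\le|T|$. Since $\ell\le n/4$, at least half the sets in $B$ have size exactly $\ell$. Hence
$$s_A\ge\tfrac12\binom\ell j\Big/\binom nj\ge\tfrac12(\ell/en)^j\ge s.\qquad\blacksquare$$

**Fact 1** ([BO21, Theorem 1.1], with thresholds $3/4$, $\epsilon=1/4$ and $\delta=0.05$). *Let $0\preceq E_1,\ldots,E_N\preceq I$ be known, and let $\omega$ be an unknown state with $\operatorname{tr}(\omega E_i)>3/4$ for some $i$. In any dimension, $O(\log^2N)$ copies of $\omega$ suffice to find, with probability at least $0.95$, an index $j$ with $\operatorname{tr}(\omega E_j)>1/2$.*

*Proof of Theorem 1.* Fix Alice's key $K$. Each epoch gives the adversary an independent pair $(b,\psi_x)$, with $b$ uniform and $x\sim\mu_{K,b}$.

For a candidate key $K'$, write $f_{K'}=\sum_A\hat f(A)\chi_A$. By Parseval's identity and Cauchy–Schwarz, $\Lambda=\sum_A|\hat f(A)|\le2^{k/2}$. Choose $A$ with probability $|\hat f(A)|/\Lambda$, apply Lemma 1 to obtain an outcome $o$, and set
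$$Z=b\,\Lambda\operatorname{sign}(\hat f(A))\,o/s_A .$$
Then $\mathbb E Z=\mathbb E[b f_{K'}(x)]$ and $\mathbb EZ^2\le2^k/s$.

Let $\omega$ consist of $\lceil4000\cdot2^k/s\rceil$ pairs, and let $E_{K'}$ be the measurement operator for the event that their values of $Z$ average at least $0.95$. By Chebyshev's inequality, the true key is accepted with probability at least $0.9$. A key with $\mathbb E[bf_{K'}(x)]\le0.9$ is accepted with probability at most $0.1$.

With probability at least $0.95$, Fact 1 therefore finds a key with $\mathbb E[bf_{K'}(x)]>0.9$. In one further epoch the virus sends $f_{K'}(x)$, which equals Alice's bit with probability above $0.95$. In the XOR database every wrong key has $\mathbb E[bf_{K'}(x)]=0$, so $K'=K$. $\blacksquare$

## 6 Proof of Theorem 2(a)

We bound the fidelity lost in one epoch and then add up the losses. The loss in one epoch is at most the mean of a matrix-valued polynomial $H(x)$ of degree $k$. On vector-valued functions of low degree, $H$ can gain only from Fourier coefficients that meet $S$ in at least half its positions, which is the source of the ceiling. We deduce that the large eigenspaces of $H$ have exponentially small overlap with the constant functions. An $r$-qubit message can increase this overlap by a factor of at most $2^r$.

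For positive semidefinite $\alpha,\beta$, let $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$. We use the following standard properties [FC95, Wat18].

**Fact 2.** *Fidelity is multiplicative on tensor products, additive on direct sums, and does not decrease under channels. It satisfies $F(\alpha,\beta)^2\le\operatorname{tr}\alpha\operatorname{tr}\beta$ and*
$$\|\alpha-\beta\|_1^2\le(\operatorname{tr}\alpha+\operatorname{tr}\beta)^2-4F(\alpha,\beta)^2.$$
*For states, it equals the minimum of $\sum_i\sqrt{\operatorname{tr}(E_i\alpha)\operatorname{tr}(E_i\beta)}$ over measurements $\{E_i\}$.*

### 6.1 Few Qubits Reveal Few Parities

**Definition 2.** Given states $\rho_x$ for $x\in\{\pm1\}^n$, let $\rho=\mathbb E_x\rho_x$ and $\hat\rho(S)=\mathbb E_x\chi_S(x)\rho_x$. The *quantum Fisher information* about $\chi_S$ is
$$\mathcal I_S=\sup_{M=M^\dagger}\ \big(2\operatorname{tr}(M\hat\rho(S))-\operatorname{tr}(M^2\rho)\big).$$

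For nonempty $S$, the state conditioned on $\chi_S(x)=b$ is $\rho+b\hat\rho(S)$.

**Lemma 2.** *For nonempty $S$ and $b=\pm1$, we have $1-F(\rho+b\hat\rho(S),\rho)\le\mathcal I_S/2$.*

*Proof.* Take a measurement $\{E_i\}$ attaining the fidelity. Write $\pi_i=\operatorname{tr}(E_i\rho)$ and $\operatorname{tr}(E_i\hat\rho(S))=\pi_ia_i$, with $|a_i|\le1$. Then $\sum_i\pi_ia_i=0$. Since $\sqrt{1+a}\ge1+a/2-a^2/2$ for $a\ge-1$,
$$1-F=1-\sum_i\pi_i\sqrt{1+ba_i}\le\tfrac12\sum_i\pi_ia_i^2.\tag{1}$$
Let $M=\sum_ia_iE_i$. Expanding $\sum_i(a_iI-M)E_i(a_iI-M)\succeq0$ gives $M^2\preceq\sum_ia_i^2E_i$. This choice of $M$ shows that $\mathcal I_S\ge\sum_i\pi_ia_i^2$. $\blacksquare$

**Proposition 1.** *Let $r\ge k$. Suppose there is a state $\sigma$ with $\rho_x\preceq2^r\sigma$ for every $x$, as there is when the $\rho_x$ are $r$-qubit states. Then, for a uniformly random $k$-set $S$,*
$$\mathbb E_S\,\mathcal I_S\le8\,(48r/n)^{\lceil k/2\rceil}.$$

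*Proof.* Fix Hermitian matrices $M_S$, and define
$$H_S(x)=2\chi_S(x)M_S-M_S^2,\qquad H(x)=\mathbb E_SH_S(x).$$
It suffices to bound $\mathbb E_x\operatorname{tr}(\rho_xH(x))$.

Let $H$ act pointwise on vector-valued functions $v(x)=\sum_T\chi_T(x)v_T$. These carry the inner product $\langle v,v'\rangle=\mathbb E_x\langle v(x),v'(x)\rangle$. Let $\Pi_m$ be the projector onto functions of degree at most $m$, and put $\eta(m)=2^k(m/n)^h$. By a union bound, $\Pr_S[|S\cap T|\ge h]\le\eta(m)$ whenever $|T|\le m$.

*Step 1: $H$ is small on low degrees.* We claim that for every $v$ and $m\ge0$,
$$\operatorname{Re}\langle\Pi_mv,Hv\rangle\le4\eta(m+k)\,\|\Pi_{m+k}v\|^2.\tag{2}$$

Fix $S$. The coefficient of $H_Sv$ at $T$ is $2M_Sv_{T\triangle S}-M_S^2v_T$. Split the subsets of $[n]$ into pairs $\{T,T'\}$ with $T'=T\triangle S$, named so that $|T\cap S|\le|T'\cap S|$. Then
$$|T'\cap S|\ge h\qquad\text{and}\qquad|T|\le|T'|\le|T|+k.$$
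A pair contributes to $\operatorname{Re}\langle\Pi_mv,H_Sv\rangle$ as follows.

- If $|T|>m$, it contributes nothing.
- If $|T|\le m<|T'|$, it contributes $2\operatorname{Re}\langle M_Sv_T,v_{T'}\rangle-\|M_Sv_T\|^2\le\|v_{T'}\|^2$.
- If $|T'|\le m$, it contributes $4\operatorname{Re}\langle M_Sv_T,v_{T'}\rangle-\|M_Sv_T\|^2-\|M_Sv_{T'}\|^2\le4\|v_{T'}\|^2$.

Thus
$$\operatorname{Re}\langle\Pi_mv,H_Sv\rangle\le4\sum_{|T'|\le m+k}\mathbf 1\big[|T'\cap S|\ge h\big]\,\|v_{T'}\|^2.$$
Averaging over $S$ proves (2).

*Step 2: large eigenspaces avoid the constants.* Fix $\lambda>0$, and let $Q$ be the spectral projector of $H$ for $[\lambda,\infty)$. It acts pointwise as the corresponding projector $Q(x)$ of $H(x)$. Put $a_m=\|Q\Pi_mQ\|\le1$.

Suppose $a_m>0$, and let $v$ be a unit vector with $Q\Pi_mQv=a_mv$. Both $v$ and $Hv$ lie in the range of $Q$, so
$$\langle\Pi_mv,Hv\rangle=\langle Q\Pi_mQv,Hv\rangle=a_m\langle v,Hv\rangle\ge\lambda a_m.$$
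Also $\|\Pi_{m+k}v\|^2\le a_{m+k}$. Inequality (2) now gives
$$a_m\le\frac{4\eta(m+k)}{\lambda}\,a_{m+k},$$
and this holds trivially when $a_m=0$. Iterating it $J$ times,
$$\|\mathbb E_xQ(x)\|=\|\Pi_0Q\Pi_0\|=a_0\le\big(4\eta(Jk)/\lambda\big)^J.\tag{3}$$

*Step 3: using the message length.* Let $Y$ be the outcome of measuring $H(x)$ on $\rho_x$, for uniform $x$. By (3),
$$\Pr[Y\ge\lambda]=\mathbb E_x\operatorname{tr}(\rho_xQ(x))\le2^r\operatorname{tr}\big(\sigma\,\mathbb E_xQ(x)\big)\le(\lambda_0/\lambda)^J,$$
where $\lambda_0=4\cdot2^{r/J}\eta(Jk)$. Choose $J=\lceil r/k\rceil+1$. Then $J\ge2$, $r/J\le k$ and $Jk\le3r$. Integrating the tail bound gives
$$\mathbb E_x\operatorname{tr}(\rho_xH(x))=\mathbb EY\le2\lambda_0\le8\cdot4^k(3r/n)^h\le8(48r/n)^h.\qquad\blacksquare$$

### 6.2 Completing the Proof

An adaptive adversary can direct later viruses at the keys he suspects. The next lemma shows that it is nevertheless enough to add up the losses in the simulation, where his choices do not depend on the key.

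**Lemma 3.** *Let $\epsilon(u,K,b)$ be one minus the fidelity between the messages of virus $u$ on $x\sim\mu_{K,b}$ and on uniform $x$. If $\mathbb E_K\,\epsilon(u,K,b)\le\epsilon$ for all $u$ and $b$, then a one-way adversary has advantage at most $7\sqrt{t\epsilon}$ after $t$ epochs.*

*Proof.* Fix $K$ and the stored bits. We may assume the adversary records the viruses he chooses. For a history $z=(u_1,\ldots,u_\tau)$, let $\alpha_z$ and $\beta_z$ be his unnormalized real and simulated states after the $\tau$th message. Define
$$D_z=\operatorname{tr}\alpha_z+\operatorname{tr}\beta_z-2F(\alpha_z,\beta_z),\qquad c_z=\sum_{i\le\tau}\epsilon(u_i,K,b_i).$$

Let $D'_{zu}$ and $F'_{zu}$ be the corresponding quantities after he chooses the next virus $u$, but before its message arrives. By Fact 2, $\sum_uD'_{zu}\le D_z$. Also $\sqrt{\operatorname{tr}\alpha_{zu}}\le\sqrt{\operatorname{tr}\beta_{zu}}+\sqrt{D'_{zu}}$, and therefore
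$$2F'_{zu}\le2\sqrt{\operatorname{tr}\alpha_{zu}\operatorname{tr}\beta_{zu}}\le3\operatorname{tr}\beta_{zu}+D'_{zu}.$$
Write $\epsilon_u=c_{zu}-c_z$. The message multiplies the fidelity by $1-\epsilon_u$, so
$$D_{zu}=D'_{zu}+2\epsilon_uF'_{zu}\le e^{\epsilon_u}D'_{zu}+3\epsilon_u\operatorname{tr}\beta_{zu}.$$
Multiply by $e^{-c_{zu}}$ and sum over histories. Since $D_\emptyset=0$, induction gives
$$\sum_{|z|=t}e^{-c_z}D_z\le3\bar c,\qquad\text{where }\ \bar c=\sum_{|z|=t}c_z\operatorname{tr}\beta_z.$$

The trace distance between the two views is $\sum_{|z|=t}\operatorname{tr}(\beta_z-\alpha_z)_+$. Histories with $c_z>1$ contribute at most their simulated probability, which is at most $\bar c$. By Fact 2 and Cauchy–Schwarz, the others contribute at most
$$\sum_{c_z\le1}\sqrt{2D_z(\operatorname{tr}\alpha_z+\operatorname{tr}\beta_z)}\le2\sqrt{3e\bar c}.$$
The distance is thus at most $\min\{1,\bar c+2\sqrt{3e\bar c}\}\le7\sqrt{\bar c}$. The states $\beta_z$ do not depend on $K$, so $\mathbb E_K\bar c\le t\epsilon$. Jensen's inequality finishes the proof. $\blacksquare$

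*Proof of Theorem 2(a).* By Lemma 2 and Proposition 1, Lemma 3 applies with $\epsilon=4(48r/n)^h$. $\blacksquare$

The classical baseline follows in the same way from hypercontractivity.

**Fact 3** ([O'D14, Theorem 9.21]). *A real function $g$ of degree at most $k$ on the hypercube satisfies $\|g\|_p\le(p-1)^{k/2}\|g\|_2$ for $p\ge2$.*

*Proof of Observation 1.* Regard the measurement $\{E_i\}$ as part of the virus. Let $\pi_i$ be the probability of outcome $i$ for uniform $x$, and let $g_i$ be the posterior density of $x$. Then $g_i\le\gamma_i:=\operatorname{tr}(E_i)/\pi_i$, and $\sum_i\pi_i\gamma_i\le2^r$.

Take $p=2\lceil r/k\rceil\le4r/k$. By Hölder's inequality and Fact 3,
$$\sum_{|S|=k}\hat g_i(S)^2\le p^k\|g_i\|_{p/(p-1)}^2\le p^k\gamma_i^{2/p}.$$
By concavity, $\sum_i\pi_i\gamma_i^{2/p}\le2^{2r/p}\le2^k$. Now use (1) with $a_i=\hat g_i(S)$, together with $\binom nk\ge(n/k)^k$. Lemma 3 then applies with $\epsilon=\frac12(8r/n)^k$. $\blacksquare$

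## 7 Proofs of Theorems 2(b) and 3

We reduce security against two-way adversaries to a bound on the moments of the decoders. That bound involves no quantum states.

**Lemma 4.** *Fix a two-way adversary and his state at the start of an epoch. Let $\rho_x$ be his state at its end when the database holds $x$. For uniform $x$ and every even $p\ge2$,*
$$\sum_K\big\|\mathbb E_xf_K(x)\rho_x\big\|_1\le(4^r\,\Gamma_p)^{1/p},\qquad\text{where }\ \Gamma_p=\sum_{K_1,\ldots,K_p}\Big|\mathbb E_x\prod_{j=1}^pf_{K_j}(x)\Big|.$$

*Proof.* We first recall the standard fact that $\rho_x\preceq4^r\sigma$ for a state $\sigma$ independent of $x$. For a state $\omega_{XY}$ in which $X$ has $m$ qubits, averaging over the $4^m$ Pauli conjugations of $X$ shows that
$$\omega_{XY}\preceq4^m(I/2^m)\otimes\omega_Y.$$
Receiving $m$ qubits therefore costs a factor $4^m$. The adversary's own operations, including sending messages, preserve such an inequality. The virus's local operations do not change the adversary's reduced state. Induction over the messages gives the claim.

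Choose Hermitian $M_K$ with $\|M_K\|\le1$ attaining the trace norms, and let $G(x)=\sum_Kf_K(x)M_K$. The left side of the lemma is $\mathbb E_x\operatorname{tr}(\rho_xG(x))$. By Jensen's inequality, and because $G(x)^p\succeq0$, its $p$th power is at most
$$\mathbb E_x\operatorname{tr}(\rho_xG(x)^p)\le4^r\operatorname{tr}\big(\sigma\,\mathbb E_xG(x)^p\big).$$
Expand the power and use $|\operatorname{tr}(\sigma M_{K_1}\cdots M_{K_p})|\le1$. $\blacksquare$

In both of our databases, $\mu_{K,b}$ has density $(1+bf_K)/(1+b\xi)$, where $\xi=\mathbb E_xf_K(x)$. For XOR, $\xi=0$. For the Legendre database, $\xi=-1/q$ by [LN97, Theorem 5.48]. Replacing one real epoch by a uniform one therefore moves the adversary's state by an average trace distance of at most
$$\delta=\frac{(4^r\Gamma_p)^{1/p}/N+|\xi|}{2(1-|\xi|)},\tag{4}$$
provided his incoming state does not depend on $K$.

Replace the epochs one at a time, starting with the first. At each replacement the earlier epochs are already uniform, so the incoming state does not depend on $K$. The later epochs apply the same channel on both sides. The advantage is thus at most $t\delta$.

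*Proof of Theorem 2(b).* A product of characters has mean $0$ or $1$, so $\Gamma_p=\|\sum_S\chi_S\|_p^p$. Fact 3 gives $\Gamma_p^{1/p}\le p^{k/2}\sqrt N$. Take $p=2\lceil r/k\rceil\le4r/k$, and recall that $N\ge(n/k)^k$. Then (4) gives $2\delta\le2^k(4r/n)^{k/2}=(16r/n)^{k/2}$. $\blacksquare$

**Fact 4** (Weil; [LN97, Theorem 5.41]). *Let $q$ be an odd prime, and let $g\in\mathbb F_q[z]$ be monic and squarefree of degree $d\ge1$. Then $\big|\sum_z\big(\frac{g(z)}q\big)\big|\le(d-1)\sqrt q$.*

**Lemma 5.** *In the Legendre database, let $\mathcal F$ be a set of keys and let $U=\bigcup_{K\in\mathcal F}S_K$. Then $|\mathbb E_x\prod_{K\in\mathcal F}f_K(x)|\le n^{-|U|}$.*

*Proof.* Some segment contains at least $|U|/k$ cells of $U$. Fix all cells outside this segment. Each key uses exactly one cell in the segment, so the expectation splits into one factor for each of these cells.

Each factor is the mean of $\big(\frac{g(z)}q\big)$, where $g$ is a product of between $1$ and $N$ quadratics $(z+c_K)^2-\nu K^2$. These quadratics are irreducible. They are also distinct, since $2N<q$ makes their discriminants $4\nu K^2$ distinct. By Fact 4, each factor has absolute value at most $2N/\sqrt q\le n^{-k}$. $\blacksquare$

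*Proof of Theorem 3.* Given a tuple $(K_1,\ldots,K_p)$, let $U$ be the set of cells used by the keys that occur an odd number of times. By Lemma 5, the tuple contributes at most $n^{-|U|}$ to $\Gamma_p$.

Fix $U$, and let $N_U$ be the number of keys with $S_K\subseteq U$. By the inequality of arithmetic and geometric means, $N_U\le N(|U|/n)^k$. In a tuple that gives rise to $U$, every other key occurs an even number of times. With independent uniform signs $y_K$, the number of such tuples is therefore at most
$$\mathbb E_y\Big(N_U+\sum_{K:\,S_K\not\subseteq U}y_K\Big)^p\le\Big(N(|U|/n)^k+\sqrt{pN}\Big)^p,$$
by Minkowski's inequality and Fact 3.

Now sum over $U$, using $\binom nu n^{-u}\le1/u!$. If $Z$ is a Poisson variable of mean $1$, this gives
$$\Gamma_p\le e\,\mathbb E\Big(N(Z/n)^k+\sqrt{pN}\Big)^p.$$
The moment $\mathbb EZ^m$ counts the partitions of an $m$-element set, so it is at most $m^m$. Minkowski's inequality now yields
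$$\Gamma_p^{1/p}/N\le e^{1/p}\Big((kp/n)^k+\sqrt{p/N}\Big).$$
Take $p=2r$ in (4). Since $|\xi|=1/q\le\min\{\frac1{16},\frac14\sqrt{r/N}\}$, we obtain $\delta\le2(2kr/n)^k+3\sqrt{r/N}$. $\blacksquare$

## 8 Proof of Theorem 4

Fix Alice's key. A key $K'$ *passes* an epoch if $f_{K'}(x)$ equals the stored bit. It is *bad* if it passes a random epoch with probability below $0.95$. Alice's key passes every epoch, while a bad key passes $L$ given epochs with probability at most $0.95^L$. It suffices to find, with probability at least $0.95$, a key that is not bad, and to send its decoder's value in one further epoch.

*Proof of part (a).* Split the cells into at most $4kwn/r$ groups of size at most $\lfloor r/(kw)\rfloor$. For each $k$-tuple of groups, download those groups for $L=O(\log N)$ epochs. Test each key on one tuple that covers its cells, and output any key that passes all $L$ of its tests. A union bound excludes the bad keys. $\blacksquare$

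For part (b), the virus gives each key a qubit. The qubit is rotated slightly when the key passes, and reset when it fails. Bad keys are reset so often that the whole register stays close to a subspace of small dimension.

Let $W=\lfloor r/\log(N+1)\rfloor$. Let $L=\Theta(\log N)$ be a power of two, and let $t_0$ be the least power of two that is at least $\max\{2L,\,14L\sqrt{N/W}\}$. Since $t_0\le28L\sqrt N$, we can choose the constant in $L$, and then $C$, so that
$$N\cdot20\,t_0\log t_0\cdot0.95^L\le0.01\qquad\text{and}\qquad W\ge192\log t_0.\tag{5}$$

> **The Rotating Virus** (one trial of $t_0$ epochs)
>
> **Initialization:** Choose $P$ uniformly from $\{2L,4L,8L,\ldots,t_0\}$, and split the trial into periods of length $P$. Each period starts with $N$ qubits in state $|0\rangle$, one for each key.
>
> **Update:** In every epoch, reset the qubits of the failing keys to $|0\rangle$. During the first half of a period, also rotate the qubits of the passing keys towards $|1\rangle$ by the angle $1/t_0$.
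>
> **Compression:** After each update, measure whether the Hamming weight exceeds $W$. If it does, reset every qubit.
>
> **Report:** At the end of a period, measure all the qubits. Report a key whose qubit is $1$, if there is one.

After compression, the register lies in a fixed space of dimension at most $(N+1)^W\le2^r$. It can therefore be carried to the next epoch in $r$ qubits. The adversary supplies $P$, the time and Alice's known bit.

*Proof of part (b).* Run $20\log t_0$ trials. A reported key has passed the whole second half of a period, which is at least $L$ consecutive epochs. By (5), the probability that a bad key is ever reported is at most $0.01$. It remains to show that some key is reported.

Fix all the strings and bits of one trial. Call a possible period length $P$ *crowded* if, in some period of that length, at least $(t_0/P)^2$ keys pass every epoch. Alice's key makes $t_0$ crowded. With probability at least $1/\log t_0$, the trial chooses the least crowded length. Suppose it does, and consider a period that makes this length crowded.

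First omit the compression. The register is then always in a pure product state. A key that has passed exactly the last $R$ epochs of the period has angle at most $R/t_0$, and so contributes at most $(R/t_0)^2$ to the expected weight. We group the keys by $R$.

- Keys with $R<4L$ contribute at most $16NL^2/t_0^2\le W/12$ in total.
- Every other key has $2P'\le R<4P'$ for a power of two $P'$ with $2L\le P'<P$. It has passed the most recent complete period of length $P'$. Since $P'$ is not crowded, there are fewer than $(t_0/P')^2$ such keys. They contribute at most $16$ for each $P'$.

The expected weight is thus always at most $W/12+16\log t_0\le W/6$. By the Chernoff bound, the weight exceeds $W$ with probability at most $2^{-W}$. One compression therefore moves this state by trace distance at most $2\cdot2^{-W/2}$. By the triangle inequality, restoring all the compressions changes the final state by at most $2t_02^{-W/2}<1/30$.

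Without compression, at least $(t_0/P)^2$ qubits end the period at the angle $a=P/(2t_0)\le1/2$. Since $\sin^2a\ge0.9a^2$, one of them is measured as $1$ with probability at least $1-e^{-0.225}>1/5$. With compression, a key is therefore reported with probability at least $1/6$.

Each trial thus reports a key with probability at least $1/(6\log t_0)$, whatever its strings and bits. All the trials fail with probability at most $e^{-20/6}<0.04$. Together they take $20\,t_0\log t_0=O(\log^2N+\sqrt{N/r}\,\log^{5/2}N)$ epochs. $\blacksquare$
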